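# Homophily First, Heterophily Later: A Sharp Lower Bound for Assortative Mixing Games with Bounded, Scheduled Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a reward for cross-group links stop the groups in a growing network from favouring their own members? In the game of Avin, Daltrophe, Lotker and Peleg, two groups choose their biases in a preferential attachment process. Each is paid $\gamma$ times its total degree plus $1-\gamma$ times the size of the cut. For $\gamma<1/2$, perfect heterophily is an equilibrium whatever the group sizes.

We show that the picture changes when acceptance probabilities lie in $[\varepsilon,1-\varepsilon]$, with $0<\varepsilon<1/2$, and follow schedules fixed in advance. In the large-network limit, this game has exactly one pure Nash equilibrium. For $\gamma<1/2$, each group is maximally homophilous up to a switching time, possibly zero, and maximally heterophilous afterwards. The smaller group is homophilous for at least a fraction
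$$\left(\frac{\gamma}{1-\gamma}\right)^{1/(2\varepsilon(1-\varepsilon))}$$
of the process, with equality exactly when the groups have equal size. A strict minority switches strictly later than the majority, so it begins with homophily even when the payoff is the cut alone. The equilibrium varies continuously with $\gamma$. Pure approximate equilibria of the finite game converge to it as the network grows and the error vanishes.

## 1 Introduction

People tend to form ties with others who resemble them, a pattern called *homophily* [13]. In a growing network such a tie has a delayed effect: it raises the degree of a group member, and degree attracts later ties.

Avin, Daltrophe, Lotker and Peleg [2] study the resulting incentives through a game between a red group and a blue group. Each group chooses a number $\rho\in[0,1]$. Its newcomers accept a proposed neighbour of their own colour with probability $\rho$, and one of the other colour with probability $1-\rho$. A regulator sets the weight $\gamma$ of a group's degree against the weight $1-\gamma$ of the cut. The main theorem of [2] asserts a dichotomy that is independent of the group sizes: perfect homophily for $\gamma>1/2$, and perfect heterophily for $\gamma<1/2$. The authors ask what rules would give the regulator finer control.

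We ask how far the dichotomy extends. The game has two idealisations: a group can refuse one kind of link with certainty, and it must use the same bias at all times. We remove both, and keep the growth rule and the payoffs. Each group commits to a *schedule* of values in $[\varepsilon,1-\varepsilon]$, where $0<\varepsilon<1/2$ is fixed. We solve this game in the limit of large networks.

There is exactly one pure equilibrium (Theorem 2). For $\gamma\ge 1/2$ it is maximal homophily, so this half of the dichotomy survives. For $\gamma<1/2$, each group has a switching time before which it is homophilous and after which it is heterophilous. Our main result is that the smaller group stays homophilous for at least a fraction $(\gamma/(1-\gamma))^{1/(2\varepsilon(1-\varepsilon))}$ of the process, and that groups of equal size attain this bound (Theorem 4).

Group size now matters. For $\gamma<1/2$ a strict minority is always the last to switch. Consequently, permanent heterophily is an equilibrium only when $\gamma=0$ and the groups have equal size. The effect can be large. If the bias is at most two to one, a very small minority is homophilous for about half of the process even when it is paid for cross links and nothing else (Proposition 1).

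The reason is that an internal link gives up one cut edge now and buys one unit of degree, which compounds. Under perfect homophily or heterophily there is no compounding, because the colour of a newcomer's neighbour does not depend on the degrees. The same mechanism helps the regulator in one respect. The jump at $\gamma=1/2$ disappears, and $\gamma$ itself can select any cut between the homophilous one and the largest feasible one (Corollary 1).

These results concern two groups and schedules chosen in advance, without lotteries over schedules. For finite networks we characterise the sequences of approximate equilibria with vanishing error (Theorem 3). This covers exact pure equilibria whenever they exist, but we do not prove that they exist.

## 2 Related work

Biased preferential attachment was introduced in [3] as a two-colour version of the Barabási–Albert model [4]. For constant biases, convergence of the degree shares also follows from Jordan's theorem for finitely many types [10], which uses a convex Lyapunov function. The contraction in our Lemma 1 is a time-dependent, two-colour counterpart of that convexity.

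The closest work is [2], from which we take the game, the payoffs and the urn description. None of our theorems relies on its equilibrium results. Its uniqueness assertion for $\gamma<1/2$ needs a qualification, which we record at the end of Section 6. Other strategic models of homophily include friendship formation by search and matching [9], where group size also affects behaviour, and network creation on a fixed set of agents [7].

Time-dependent mixing has been studied as an outside intervention. Neuhäuser et al. [14] change the homophily and the minority share between two phases of growth and measure the minority's visibility. Abebe et al. [1] design a planner's interventions in a growing network with triadic closure. Kolokoltsov [11] derives deterministic limits for preferential attachment steered by a principal. In our game, competing groups choose the phases themselves. We know of no earlier analysis of schedules in the game of [2].

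Equilibria in schedules are called *open-loop* in differential game theory [5]. Relaxed controls and first variations are standard tools [15]. The pattern of investing first and collecting after a single switch is classical for one decision maker, notably in models of plants and insect colonies [8, 12]. The phase in which both groups favour the same colour is a two-type fitness model in the sense of Bianconi and Barabási [6]. Our contributions are the existence and uniqueness of the equilibrium, the order of the switches, and the sharp bound.

## 3 Network and Game Model

### 3.1 Biased Preferential Attachment with Schedules

Fix $0<r\le 1/2$ and $0<\varepsilon<1/2$, and let $I=[\varepsilon,1-\varepsilon]$. A *schedule* for the colour $X\in\{R,B\}$ is a sequence $\rho_X(1),\dots,\rho_X(n)$ in $I$.

**Definition 1.** The graph $G_0$ is a single red–blue edge. At step $t=1,\dots,n$ a vertex arrives, which is independently red with probability $r$ and blue otherwise. Let $X$ be its colour. It samples an old vertex with probability proportional to degree. It accepts that vertex with probability $\rho_X(t)$ if the colours agree, and with probability $1-\rho_X(t)$ if they differ. It samples until it accepts, and then links to the accepted vertex.

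If the newcomer's group holds a share $x$ of the total degree, the new edge stays inside the group with probability
$$p(x,\rho)=\frac{\rho x}{\rho x+(1-\rho)(1-x)} .$$
For $0<x<1$ this is strictly increasing in $\rho$. On $[0,1]\times I$, the derivative $\partial_xp$ lies between two positive constants. We call $\rho=1-\varepsilon$ *homophily* (H) and $\rho=\varepsilon$ *heterophily* (T).

### 3.2 The Scheduled Game

Let $d_t(X)$ be the total degree of colour $X$ in $G_t$, and let $\phi_t$ be the number of red–blue edges. The two players choose their schedules simultaneously before the process starts. For a given $\gamma\in[0,1]$, their payoffs are those of [2]:
$$U^n_X=\frac{\mathbb E\,[\gamma\, d_n(X)+(1-\gamma)\phi_n]}{2(n+1)} .$$
A sequence of profiles, indexed by $n\to\infty$, is an *asymptotic equilibrium* if the largest gain that a player can obtain by changing its own schedule tends to $0$.

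We use the constants
$$\delta=1-2\varepsilon,\qquad k=2\varepsilon(1-\varepsilon)=\frac{1-\delta^2}{2},\qquad \omega=1-2r,$$
and, for $\gamma<1/2$,
$$\kappa=\frac{1-2\gamma}{2-2\gamma}\in\Big(0,\frac12\Big],\qquad g=\frac{\gamma}{1-\gamma}=1-2\kappa .$$

## 4 The Limit Game

Nothing in this section uses $r\le1/2$, so every statement also holds with the colours exchanged.

**The urn and its drift.** Schedules may oscillate rapidly, so we work in a compact space that contains their limits. A *relaxed schedule* is a measurable family $(\mu_s)_{0<s\le1}$ of probability measures on $I$. We identify it with the measure $ds\,\mu_s(d\rho)$ on $[0,1]\times I$. Under weak convergence, relaxed schedules form a compact metrisable space. A finite schedule is embedded by letting $\mu_s$ be the point mass at $\rho(\lceil sn\rceil)$.

Write $p(x,\mu_s)=\int p(x,\rho)\,\mu_s(d\rho)$, and fix a profile $(\mu^R,\mu^B)$. When red holds the share $x$, red and blue newcomers create cut edges at the respective rates
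$$a_s(x)=r\big(1-p(x,\mu^R_s)\big),\qquad b_s(x)=(1-r)\big(1-p(1-x,\mu^B_s)\big).$$
The expected increase of the red degree in one step is $2F_s(x)$, where
$$F_s(x)=r+\tfrac12\big(b_s(x)-a_s(x)\big)\in J:=\Big[\frac r2,\frac{1+r}2\Big].$$
The equation for the limiting red share is therefore
$$s\,\alpha(s)=\int_0^sF_u(\alpha(u))\,du,\qquad\text{or equivalently}\qquad s\,\alpha'=F_s(\alpha)-\alpha. \tag{1}$$
Any solution $\alpha:(0,1]\to[0,1]$ takes its values in $J$. The limiting cut and payoffs are
$$\Phi=\int_0^1(a_s+b_s)(\alpha(s))\,ds,\qquad U_R=\gamma\alpha(1)+\frac{1-\gamma}2\Phi,\qquad U_B=\gamma(1-\alpha(1))+\frac{1-\gamma}2\Phi .$$
The *limit game* has these payoffs, and its pure strategies are the relaxed schedules.

**Convergence of payoffs.**

**Lemma 1.**
1. *Equation (1) has exactly one solution. Increasing $F$ pointwise does not decrease this solution.*
2. *If the profile is constant on $(0,s_1]$, then $F(x)-x$ has exactly one zero, with positive values to its left and negative values to its right. The solution equals this zero on $(0,s_1]$.*
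3. *The quantities $\alpha(1)$ and $\Phi$ are continuous in the profile. If profiles of the $n$-step games converge to a relaxed profile, their payoffs converge to its payoffs.*

*Proof.* Since $1-p(1-x,\rho)=p(x,1-\rho)$, we have $F_s(x)=\frac r2+\frac12p(x,\nu_s)$ for some probability measure $\nu_s$ on $I$. In the variable $y=\ln(\alpha/(1-\alpha))$, equation (1) becomes
$$2s\,y'=2r-1+re^{-y}-(1-r)e^{y}+\int\frac{2\rho-1}{\rho\alpha+(1-\rho)(1-\alpha)}\,\nu_s(d\rho).$$
The integral is nonincreasing in $\alpha$. So the right side has $y$-derivative at most $-2\lambda$, where $\lambda=\sqrt{r(1-r)}$. Any two solutions on $[s_0,1]$ thus satisfy
$$|y(s)-\tilde y(s)|\le (s_0/s)^{\lambda}\,|y(s_0)-\tilde y(s_0)|.$$
The interval $J$ is invariant, and $y$ is bounded on it. Hence the solutions started from $\alpha(s_0)=r$ converge locally uniformly as $s_0\to0$, and their limit is the only solution of (1). The comparison theorem for scalar differential equations passes to this limit. This proves part 1. Part 2 follows from uniqueness and the strict monotonicity of the displayed right side.

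For part 3, take a convergent sequence of profiles, with drifts $F^n$. For the continuity claim, let $\alpha^n$ be the corresponding solution of (1). For the claim about finite games, let $\alpha^n(s)$ be the red degree share just before step $\lceil sn\rceil$. Put $Y^n(s)=\int_0^sF^n_u(\alpha^n(u))\,du$. Then
$$\sup_s|s\alpha^n(s)-Y^n(s)|\to0 .$$
In the first case the difference is zero. In the second it is $O(1/n)$ plus $1/n$ times a martingale with bounded increments, so it tends to zero almost surely by Azuma's inequality and the Borel–Cantelli lemma.

The functions $Y^n$ are 1-Lipschitz. Along any subsequence on which they converge uniformly, $\alpha^n$ converges pointwise to a continuous function $\hat\alpha$ on $(0,1]$. Since $p$ is uniformly Lipschitz in $x$, replacing $\alpha^n$ by $\hat\alpha$ in the definition of $Y^n$ causes an error $o(1)$. Weak convergence of the profiles then shows that $\hat\alpha$ solves (1). So $\alpha^n\to\alpha$ along the whole sequence. The same argument applies to the cut, whose drift is $a+b$. Bounded convergence gives the convergence of expectations. ∎

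**The value of a cross link.** Along the solution of (1), define
$$K_R(s)=-\tfrac12\partial_xa_s(\alpha(s)),\qquad K_B(s)=\tfrac12\partial_xb_s(\alpha(s)),\qquad K=K_R+K_B .$$
These measure how strongly each group's links respond to the degree shares. They lie between positive constants. Put
$$S(s)=\exp\Big(-\int_s^1K\,\frac{du}u\Big),\qquad \Psi_R(s)=\int_s^1K_BS\,\frac{du}u,\qquad \Psi_B(s)=\int_s^1K_RS\,\frac{du}u .$$
Note that each $\Psi_X$ integrates the response of the *other* group. These functions extend continuously to $s=0$, where $S(0)=0$. Both $\Psi_R$ and $\Psi_B$ are strictly decreasing, and
$$\Psi_R+\Psi_B=1-S. \tag{2}$$

**Lemma 2.** *Let the relaxed schedule $\nu$ agree with $\mu^R$ on $(0,s_0]$ for some $s_0>0$. Put $h(s)=r\big(p(\alpha(s),\mu^R_s)-p(\alpha(s),\nu_s)\big)$. Then*
$$\frac{d}{d\eta}\Big|_{\eta=0+}U_R\big((1-\eta)\mu^R+\eta\nu,\ \mu^B\big)=\frac12\int_0^1h\,\Delta_R\,ds,\qquad\text{where}\quad \Delta_X=\frac{1-2\gamma-2(1-\gamma)\Psi_X}{S}.$$

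*Proof.* Let $D=2s\alpha$, so that $D'=2r-a+b$ and $2U_R=\gamma D(1)+(1-\gamma)\Phi$. The solution does not change on $(0,s_0]$. On $[s_0,1]$ the right side of the equation is smooth in $(D,\eta)$ with bounded derivatives, so we may differentiate in $\eta$. The derivatives $D_1$ and $\Phi_1$ at $\eta=0$ satisfy
$$D_1'=-h+\frac{K}{s}D_1,\qquad \Phi_1=\int_0^1\Big(h+\frac{K_B-K_R}{s}D_1\Big)ds .$$
Thus $D_1(s)=-S(s)\int_0^s (h/S)\,du$. By Fubini's theorem and (2),
$$\Phi_1=\int_0^1\frac hS\,(S-\Psi_R+\Psi_B)\,ds=\int_0^1\frac hS\,(1-2\Psi_R)\,ds .$$
Combining this with $D_1(1)=-\int_0^1(h/S)\,ds$ gives the claim. ∎

**Best responses.** The *switching schedule with time* $\tau\in[0,1]$ plays H on $(0,\tau]$ and T on $(\tau,1]$.

**Theorem 1.** *In the limit game, every relaxed schedule has a best response, and every best response is a switching schedule. If $\gamma\ge1/2$, its time is $1$. If $\gamma<1/2$, the time $\tau_X$ of a best response of player $X$ is less than $1$, and the resulting profile satisfies*
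$$\Psi_X(\tau_X)\le\kappa,\qquad\text{with equality if }\tau_X>0. \tag{3}$$

*Proof.* Existence follows from compactness and Lemma 1. Let $\mu^R$ be a best response. For $s>s_0$, let $\nu_s$ be T where $\Delta_R>0$ and H elsewhere. Then $h\Delta_R\ge0$. By optimality and Lemma 2, $h\Delta_R=0$ almost everywhere. Since $p$ is strictly increasing in $\rho$ and $s_0$ is arbitrary, $\mu^R$ plays T almost everywhere on $\{\Delta_R>0\}$ and H almost everywhere on $\{\Delta_R<0\}$.

If $\gamma\ge1/2$, then $\Delta_R<0$ on $(0,1)$. Otherwise $\Delta_R$ has the sign of $\kappa-\Psi_R$. This function is continuous, strictly increasing, and positive at $s=1$, which gives (3). The argument for blue is symmetric. ∎

## 5 The Switching Game

Condition (3) is so far only necessary, and $\Psi_X$ itself depends on both switching times. We now show that the two conditions determine a single profile and that this profile is an equilibrium.

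**Theorem 2.** *For $0<r\le1/2$, $0<\varepsilon<1/2$ and $0\le\gamma\le1$, the limit game has exactly one pure Nash equilibrium. It consists of switching schedules, with times $\tau_R$ and $\tau_B$.*
1. *If $\gamma\ge1/2$, then $\tau_R=\tau_B=1$.*
2. *If $\gamma<1/2$ and $r=1/2$, then $\tau_R=\tau_B=g^{1/k}$.*
3. *If $\gamma<1/2$ and $r<1/2$, then $0\le\tau_B<\tau_R<1$.*

*Proof.* Theorem 1 settles the case $\gamma\ge1/2$. Assume $\gamma<1/2$.

*Step 1: the phases.* Put $z=2\alpha-1$ and
$$q(z)=p(1-\alpha,\varepsilon)=\frac{\varepsilon(1-z)}{1+\delta z},\qquad\text{so that}\qquad q'(z)=-\frac{k}{(1+\delta z)^2}.$$
A switching profile passes through at most three phases. We name each phase by red's action followed by blue's. In each phase (1) reads $s\,z'=f(z)$, with the following data.

| Phase | $f(z)$ | $K_R$ | $K_B$ |
|---|---|---|---|
| HH | $r(1-q(z))-(1-r)(1-q(-z))-z$ | $rk/(1+\delta z)^2$ | $(1-r)k/(1-\delta z)^2$ |
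| HT | $r-q(z)-z$ | $rk/(1+\delta z)^2$ | $(1-r)k/(1+\delta z)^2$ |
| TH | $q(-z)-(1-r)-z$ | $rk/(1-\delta z)^2$ | $(1-r)k/(1-\delta z)^2$ |
| TT | $rq(-z)-(1-r)q(z)-z$ | $rk/(1-\delta z)^2$ | $(1-r)k/(1+\delta z)^2$ |

Write $z_{HH},z_{HT},z_{TH},z_{TT}$ for the zeros given by Lemma 1. During the first phase, $z$ equals the zero of that phase.

Suppose $\tau_B\le\tau_R$ and $\tau_R>0$. Define
$$L=\ln\frac{\tau_R}{\tau_B}\in[0,\infty],\qquad z_0=z(\tau_R),\qquad Q=r\Big(1-\frac{S(\tau_B)}{S(\tau_R)}\Big).$$
If $L<\infty$, the HT phase starts at $z_{HH}$ and follows an autonomous equation in $\ln s$ for time $L$. Since $f_{HT}>f_{HH}$, the solution increases towards $z_{HT}$. If $L=\infty$, then $z_0=z_{HT}$ and $Q=r$. So $z_0$ and $Q$ depend on the switching times only through $L$, and both increase strictly with $L$.

In the HT phase $K_R=rK$. Together with (2), this gives
$$\Psi_B(\tau_B)=\Psi_B(\tau_R)+Q\,S(\tau_R)=(1-Q)\,\Psi_B(\tau_R)+Q\,\big(1-\Psi_R(\tau_R)\big). \tag{4}$$

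*Step 2: a race.* Consider independent red and blue clocks whose hazard rates at time $\sigma\ge0$ are $K_R(e^{-\sigma})$ and $K_B(e^{-\sigma})$. Then $\Psi_B(s)$ is the probability that the red clock rings first and does so by time $\ln(1/s)$. Likewise, $\Psi_R(s)$ is the corresponding probability for the blue clock.

In phase TT, raising $z$ raises $K_R$ and lowers $K_B$. Let each clock ring when its cumulative hazard reaches an exponential variable, and use the same two variables for different profiles. This coupling shows that if two profiles are both in phase TT on $(s,1]$, and $\tilde z\ge z$ there, then
$$\tilde\Psi_B(s)\ge\Psi_B(s),\qquad \tilde\Psi_R(s)\le\Psi_R(s). \tag{5}$$

*Step 3: existence.* Fix $\tau_R$. We claim that $\Psi_B(\tau_B)$, computed in the profile $(\tau_R,\tau_B)$, is strictly decreasing in $\tau_B$. Let $\tilde\tau_B<\tau_B$. Lemma 1 gives $\tilde z\ge z$. By inserting $\tau_R$ between the two times if necessary, it suffices to treat two cases.

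- If $\tau_R\le\tilde\tau_B$, then (5) gives $\tilde\Psi_B(\tilde\tau_B)>\tilde\Psi_B(\tau_B)\ge\Psi_B(\tau_B)$.
- If $\tau_B\le\tau_R$, then (4) is a weighted mean of $\Psi_B(\tau_R)$ and $1-\Psi_R(\tau_R)$. By (5), neither number decreases when we pass to $\tilde\tau_B$. By (2), the second is strictly larger than the first. Its weight $Q$ strictly increases, so the mean strictly increases.

Hence at most one $\tau_B$ satisfies (3). By Theorem 1, blue has exactly one best response to $\tau_R$ among all relaxed schedules. Its switching time is continuous in $\tau_R$, because it is the unique maximiser of a jointly continuous function over $[0,1]$.

Steps 1–3 have not used $r\le1/2$, so the same holds for red. The composition of the two best-response maps is a continuous map from $[0,1]$ to itself. A fixed point of this map gives an equilibrium.

*Step 4: the order of the switches.* Suppose an equilibrium has $\tau_R\le\tau_B$. Only the phases HH, TH and TT can occur, and each has $f(0)\le0$. So $z\le0$ throughout. On the nonempty interval $(\tau_B,1]$ we then have
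$$K_B\ge(1-r)k\ge rk\ge K_R .$$
Thus $\Psi_R(\tau_B)\ge\Psi_B(\tau_B)$, with strict inequality if $r<1/2$. Now
$$\kappa\ \ge\ \Psi_R(\tau_R)\ \ge\ \Psi_R(\tau_B)\ \ge\ \tfrac12\big(\Psi_R(\tau_B)+\Psi_B(\tau_B)\big)\ \ge\ \kappa. \tag{6}$$
The last inequality holds because either $\Psi_B(\tau_B)=\kappa$, or $\tau_B=0$ and the sum equals $1$. Equality throughout (6) forces $\tau_R=\tau_B$ and $r=1/2$. This proves the ordering in part 3.

If $r=1/2$, we may assume $\tau_R\le\tau_B$ by symmetry. So both times have a common value $\tau$. Then $z\equiv0$ and $S(s)=s^k$. Equality in (6) gives $1-\tau^k=2\kappa$. This proves part 2, including uniqueness.

*Step 5: uniqueness for $r<1/2$.* Take an equilibrium and put $M=1/S(\tau_R)$. Parametrise its final phase by $m=MS(s)\in[1,M]$. Then
$$\frac{dz}{dm}=\frac{f_{TT}(z)}{m\,K(z)},\qquad z|_{m=1}=z_0, \tag{7}$$
where $K(z)$ is taken from the TT row. In that row, $\beta(z)=K_B/K$ is decreasing in $z$. Continue the solution of (7) to all $m\ge1$, and define
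$$\Lambda(m;z_0)=\int_1^m\big(\beta(z)-\kappa\big)\,dm .$$
We have $\Psi_R(\tau_R)=\frac1M\int_1^M\beta\,dm$. So red's condition $\Psi_R(\tau_R)=\kappa$ becomes
$$\Lambda(M;z_0)=\kappa. \tag{8}$$
By (2) and (4), $\Psi_B(\tau_B)=1-\kappa-(1-Q)/M$. So blue's condition becomes
$$gM\le1-Q,\qquad\text{with equality if }L<\infty. \tag{9}$$

For $z\le0$ we have $\beta(z)\ge1-r>\kappa$, and for $z\ge0$ we have $f_{TT}(z)<0$. Hence, once the integrand of $\Lambda$ is positive, it stays positive. It follows that $\Lambda(m;z_0)<\kappa$ for $m<M$. Also, solutions of (7) do not cross, so $\Lambda$ is nonincreasing in $z_0$.

Now take two equilibria with $L\le\tilde L$. Then $z_0\le\tilde z_0$, so $\Lambda(\tilde M;z_0)\ge\Lambda(\tilde M;\tilde z_0)=\kappa$, and therefore $M\le\tilde M$. If $L<\tilde L$, then (9) gives the contradiction
$$gM=1-Q>1-\tilde Q\ge g\tilde M\ge gM .$$
Thus $L=\tilde L$, and exchanging the two equilibria gives $M=\tilde M$. Finally, $\ln(1/\tau_R)=\int_1^M dm/(mK)$ and $\tau_B=\tau_Re^{-L}$, so the equilibria coincide. ∎

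We next return to finite networks. Let $\rho^*_X(s)$ denote the equilibrium schedules of Theorem 2.

**Theorem 3.** *Fix $r,\varepsilon,\gamma$ as in Theorem 2. A sequence of profiles $(\rho^n_R,\rho^n_B)$ is an asymptotic equilibrium if and only if*
$$\frac1n\sum_{t=1}^n\big|\rho^n_X(t)-\rho^*_X(t/n)\big|\to0\qquad\text{for }X=R,B .$$

*Proof.* The displayed condition implies weak convergence of the embedded profiles to $\rho^*$. The converse follows by integrating the function $|\rho-\rho^*_X(s)|$, which is bounded and is continuous outside a null set.

Take an asymptotic equilibrium and any subsequential limit $\mu$. Every switching schedule is a limit of finite schedules. So by Lemma 1, no switching schedule is a profitable deviation from $\mu$. By Theorem 1, $\mu$ is an equilibrium, and by Theorem 2 it equals $\rho^*$. Compactness gives convergence of the whole sequence.

Conversely, suppose the profiles converge to $\rho^*$, but for infinitely many $n$ some player has a deviation that gains at least $\eta>0$. By Lemma 1, a subsequential limit of these deviations gains at least $\eta$ against $\rho^*$. This is impossible. ∎

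## 6 How Much Homophily Is Unavoidable

**Theorem 4.** *Let $0<r\le1/2$, $0<\varepsilon<1/2$ and $0\le\gamma<1/2$. The equilibrium of the limit game satisfies*
$$\tau_R\ \ge\ \Big(\frac{\gamma}{1-\gamma}\Big)^{1/(2\varepsilon(1-\varepsilon))},$$
*with equality if and only if $r=1/2$.*

*Proof.* Theorem 2 gives equality for $r=1/2$. For $r<1/2$ we have $L>0$, and hence $Q>0$. By the definition of $M$, Lemma 3 below, and (9),
$$\tau_R^{\,k}=\frac1M\exp\Big(-\int_{\tau_R}^1(k-K)\frac{ds}s\Big)\ \ge\ \frac{e^{-Q}}M\ >\ \frac{1-Q}M\ \ge\ g. \qquad∎$$

The difficulty in the remaining lemma is that the minority may hold more than half of the degree when it switches. In that case $K$ can fall below $k$. We show that the HT phase needed to reach such a state makes $Q$ large enough to cover the deficit.

**Lemma 3.** *For $r<1/2$ and $\gamma<1/2$, the equilibrium satisfies $\int_{\tau_R}^1(k-K)\,ds/s\le Q$.*

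*Proof.* Put $w=\delta z$ and $c=2k\omega$. In phase TT,
$$\frac Kk=\frac{1-r}{(1+w)^2}+\frac r{(1-w)^2}=\frac{1+w^2-2\omega w}{(1-w^2)^2}\ \ge\ 1+w^2-2\omega w. \tag{10}$$
So $K\ge k$ whenever $z\le0$. Since $f_{TT}(0)<0$, the solution cannot leave the region $z\le0$ during this phase. This proves the lemma when $z_0\le0$. Assume now that $z_0>0$.

*The deficit is at most $cz_0$.* We always have $z\le r<1/2$, because $\alpha\in J$. For $0\le z\le1/2$,
$$-f_{TT}(z)\ \ge\ z-\frac{q(-z)-q(z)}2\ =\ (1-k)z-\frac{kzw^2}{1-w^2}\ \ge\ w-\frac{w^2}3 .$$
Here we used $1-k=(1+\delta^2)/2\ge\delta$, $kz\le1/4$ and $w\le1/2$. With (10), this gives
$$k-K\le k(2\omega w-w^2)\le-c\,f_{TT}(z)=-c\,s\,z' .$$
Integrating over the initial part of the phase, on which $z>0$, yields
$$\int_{\tau_R}^1(k-K)\frac{ds}s\le cz_0. \tag{11}$$

*An upper bound on $z_0$.* Since $z_0\le z_{HT}$, we have $z_0\le r-q(z_0)$. Convexity of $q$ gives $q(z_0)\ge\varepsilon-kz_0$. Hence $\delta z_0\le(1-k)z_0\le r-\varepsilon$. Using $rk\le\varepsilon$, we get
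$$z_0\le\frac{r-\varepsilon}\delta=r-\frac{\varepsilon\omega}\delta\le r(1-k\omega)=r\Big(1-\frac c2\Big). \tag{12}$$

*A lower bound on $Q$.* We claim that $Q\ge r(1-e^{-c})$. This is clear if $L=\infty$. Otherwise the HT phase starts at $z_{HH}$. Direct substitution gives
$$f_{HH}(-\omega)=2\varepsilon r(1-r)\Big(\frac1{1+\delta\omega}-\frac1{1-\delta\omega}\Big)<0, \tag{13}$$
so $z_{HH}<-\omega$. The HT phase therefore crosses the whole interval $[-\omega,0]$. On that interval $K\ge k$ and $0<f_{HT}(z)\le r-z$. Thus
$$\int_{\tau_B}^{\tau_R}K\,\frac{ds}s\ \ge\ k\int_{-\omega}^0\frac{dz}{r-z}\ =\ k\ln\frac{1+\omega}{1-\omega}\ \ge\ c,$$
which proves the claim.

By the claim and (12), $Q\ge rc(1-c/2)\ge cz_0$. Together with (11), this proves the lemma. ∎

**Small minorities.** A small minority can stay homophilous much longer than Theorem 4 requires.

**Proposition 1.** *Fix $0<\varepsilon<1/2$ and $0\le\gamma<1/2$, and put $A=(1-\varepsilon)/(2\varepsilon)$. Then $\tau_B=0$ for all sufficiently small $r$, and*
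$$\lim_{r\to0}\tau_R=(2-2\gamma)^{-\max(A,\,1/A)} .$$
*In particular, for $\varepsilon=1/3$ the limit is $1/(2-2\gamma)\ge1/2$.*

*Proof.* As $r\to0$, we have $\beta\to1$ uniformly. So (8) gives $M\to1/(1-\kappa)=2-2\gamma$. Then $gM\to2\gamma<1$, while $Q\le r\to0$. For small $r$ the inequality in (9) is therefore strict, which forces $\tau_B=0$. By Lemma 1, $z_{TT}\le z\le z_{HT}$ throughout.

Let
$$f_0(z)=-q(z)-z=-\frac{(1+z)(\varepsilon+\delta z)}{1+\delta z},\qquad z_*=\max(-1,-\varepsilon/\delta).$$
Then $f_0(z_*)=0$, and $f_0<0$ on $(z_*,1]$. Since $f_0\le f_{TT}\le f_{HT}=f_0+r$, both $z_{TT}$ and $z_{HT}$ tend to $z_*$. Hence $K$ converges uniformly to $k/(1+\delta z_*)^2=\min(A,1/A)$. The claim follows from $\ln M=\int_{\tau_R}^1K\,ds/s$. ∎

**What the regulator can achieve.** Let $\Phi_{HH}$ be the limiting cut under permanent homophily. Let $\Phi_{\max}$ be the largest limiting cut over all profiles.

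**Corollary 1.** *Fix $0<r\le1/2$ and $0<\varepsilon<1/2$. The equilibrium of the limit game is continuous in $\gamma$. Every value in $[\Phi_{HH},\Phi_{\max}]$ is the equilibrium cut for some $\gamma\in[0,1/2]$. If $r=1/2$ and $\gamma\le1/2$, this cut is*
$$\Phi=1-\varepsilon-(1-2\varepsilon)\Big(\frac\gamma{1-\gamma}\Big)^{1/k}.$$
*If $r<1/2$, some $\gamma\in(0,1/2)$ gives the minority exactly its proportional degree share, $\alpha(1)=r$.*

*Proof.* The payoffs are jointly continuous in $\gamma$ and the profile, so limits of equilibria are equilibria. Uniqueness and compactness then give continuity. At $\gamma=1/2$ the cut is $\Phi_{HH}$. At $\gamma=0$ both payoffs equal $\Phi/2$, so a profile that maximises $\Phi$ is the equilibrium. The intermediate value theorem gives all values in between. For $r=1/2$, the cut grows at rate $\varepsilon$ before the common switch and at rate $1-\varepsilon$ after it, which gives the formula.

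Let $r<1/2$. At $\gamma=1/2$, inequality (13) gives $\alpha(1)<r$. At $\gamma=0$, condition (9) forces $\tau_B=0$, so $z\ge z_{TT}$. Moreover,
$$f_{TT}(-\omega)=2(1-\varepsilon)r(1-r)\Big(\frac1{1-\delta\omega}-\frac1{1+\delta\omega}\Big)>0 .$$
So $z_{TT}>-\omega$, and $\alpha(1)>r$. Continuity completes the proof. ∎

**Both changes are needed.** The lower bound fails if either idealisation of [2] is restored.

**Proposition 2.**
1. *Suppose schedules may take all values in $[0,1]$. For every $n$ and $r$, the only pure equilibrium is $\rho\equiv0$ if $\gamma<1/2$, and $\rho\equiv1$ if $\gamma>1/2$.*
2. *Suppose the limit game is restricted to constant values $\rho\in I$. If $r=1/2$ and $\gamma<1/4$, then $\rho=\varepsilon$ is strictly dominant.*

*Proof.* Let $C_X$ count the newcomers of colour $X$ that link across the cut. Counting edge endpoints gives
$$2(n+1)U^n_R=1+2\gamma rn+\mathbb E\,C_B+(1-2\gamma)\,\mathbb E\,C_R ,$$
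and there is a symmetric identity for blue. Let $\rho^\circ\in\{0,1\}$ be the claimed value. Whether a newcomer using $\rho^\circ$ links across does not depend on the graph. So $\rho\equiv\rho^\circ$ is a best response to itself. If both players use $\rho^\circ$ after step $t$, a player's choice at step $t$ affects only that step's contribution to its payoff, and $\rho^\circ$ is strictly best there. Backward induction proves part 1.

For a constant profile, $\alpha$ increases strictly with $\rho_R$, and $a=2r+b(\alpha)-2\alpha$. Hence, with $\rho_B$ fixed,
$$U_R=(1-\gamma)\big(r+b(\alpha)-2\kappa\alpha\big),\qquad \frac{dU_R}{d\alpha}=2(1-\gamma)(K_B-\kappa). \tag{14}$$
For $r=1/2$ we have $\alpha\in[1/4,3/4]$. The identity $\partial_xp=p(1-p)/(x(1-x))$ then gives $K_B\le1/3$. Since $\kappa>1/3$ when $\gamma<1/4$, part 2 follows. ∎

*Remark.* Formula (14) also shows that the uniqueness asserted in [2] for all $\gamma<1/2$ fails for the limiting payoffs with constant strategies. Take $r=1/2$ and $1/3\le\gamma<1/2$, and choose $\rho\in(0,1/2]$ with $\rho(1-\rho)=\kappa$. Against $\rho_B=\rho$, the function $K_B$ is nonincreasing in $\alpha$ and equals $\kappa$ at $\alpha=1/2$. So $(\rho,\rho)$ is an equilibrium alongside perfect heterophily.

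## 7 Discussion

With bounded bias and schedules, the reward for cross links determines when a group gives up homophily. In a large network, no weight $\gamma$ makes a strict minority heterophilous from the start. This is not always a loss. At $\gamma=0$ the equilibrium maximises the cut, so the most integrated feasible network is itself built with an initial period of minority homophily.

For equal groups, the dichotomy of [2] reappears as $\varepsilon\to0$. The transition then occupies a window of width of order $\varepsilon$: if $\gamma=1/2-x\varepsilon$ with $x>0$ fixed, the switching time tends to $e^{-2x}$.

Several questions remain open. Groups that observe the network could move each other's switching times, and our argument does not cover the subgame-perfect equilibria of that game. We also do not know whether lotteries over schedules create further equilibria. Finally, Theorem 1 does not use the symmetry of $[\varepsilon,1-\varepsilon]$ in an essential way, but identity (4) does. It would be interesting to know whether uniqueness survives when the groups have different bounds on their bias, or when there are more than two groups.

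## References

1. R. Abebe, N. Immorlica, J. Kleinberg, B. Lucier, A. Shirali. On the effect of triadic closure on network segregation. *EC*, 2022. arXiv:2205.13658.
2. C. Avin, H. Daltrophe, Z. Lotker, D. Peleg. Assortative mixing equilibria in social network games. arXiv:1703.08776, 2017.
3. C. Avin, B. Keller, Z. Lotker, C. Mathieu, D. Peleg, Y.-A. Pignolet. Homophily and the glass ceiling effect in social networks. *ITCS*, 2015.
4. A.-L. Barabási, R. Albert. Emergence of scaling in random networks. *Science* 286, 1999.
5. T. Başar, G. J. Olsder. *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.
6. G. Bianconi, A.-L. Barabási. Competition and multiscaling in evolving networks. *Europhysics Letters* 54, 2001.
7. M. Bullinger, P. Lenzner, A. Melnichenko. Network creation with homophilic agents. *IJCAI*, 2022. arXiv:2204.13757.
8. D. Cohen. Maximizing final yield when growth is limited by time or by limiting resources. *Journal of Theoretical Biology* 33, 1971.
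9. S. Currarini, M. O. Jackson, P. Pin. An economic model of friendship: homophily, minorities, and segregation. *Econometrica* 77, 2009.
10. J. Jordan. Geometric preferential attachment in non-uniform metric spaces. *Electronic Journal of Probability* 18, 2013. arXiv:1208.4938.
11. V. Kolokoltsov. The evolutionary game of pressure (or interference), resistance and collaboration. arXiv:1412.1269, 2014.
12. S. Macevicz, G. Oster. Modeling social insect populations II: optimal reproductive strategies in annual eusocial insect colonies. *Behavioral Ecology and Sociobiology* 1, 1976.
13. M. McPherson, L. Smith-Lovin, J. M. Cook. Birds of a feather: homophily in social networks. *Annual Review of Sociology* 27, 2001.
14. L. Neuhäuser, F. Karimi, J. Bachmann, M. Strohmaier, M. T. Schaub. Improving the visibility of minorities through network growth interventions. *Communications Physics* 6, 2023. arXiv:2208.03263.
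15. J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.
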